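\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Uniqueness of Low Rank Matrix Completion\\ and Chordal Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize unique low rank completion for every chordal bipartite pattern of observed entries, with no genericity assumption on the data. A matrix of rank $r$ is uniquely completable if and only if its fully observed submatrices of rank $r$ cover all rows and columns and are linked through intersections of rank $r$. An equivalent condition is that every separator of the pattern has rank $r$ in its rows or in its columns. Local uniqueness then implies global uniqueness. This extends Wang's staircase theorem to the largest class of block patterns, closed under taking submatrices, for which either criterion is valid. When the completion is not unique, we show that any two completions are joined by a short sequence of elementary moves, and we find all uniquely determined entries in polynomial time.
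\end{abstract}

{\bf Keywords:} Low-rank matrix completion, unique recovery, chordal bipartite graph

{\bf AMS subject classifications:} 15A83, 15A03, 05C50

\section{Introduction}

Suppose that only some entries of a matrix $Z$ have been observed. The others can be recovered only with additional information, and a common choice is a bound on the rank. This model is used in machine learning, image analysis and control. Before any recovery algorithm is run, one would like to know whether the observations and the bound determine $Z$, and if not, which entries they do determine. The answer depends on the observed values as well as on their positions. We answer both questions, for all values, when the positions form a chordal bipartite graph.

\subsection{The completion model}

Let $\F$ be a field, let $R$ and $C$ be disjoint sets of $m$ rows and $n$ columns, and let values $z_{ij}\in\F$ be given on a \emph{pattern} $E\subseteq R\times C$. For a target rank $r\ge1$, the set of solutions is
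\begin{equation}
\X_r=\{X\in\F^{R\times C}:\ \rank X\le r,\ X_{ij}=z_{ij}\text{ for }(i,j)\in E\}.
\end{equation}
We assume throughout that $\X_r\ne\emptyset$. If some member has rank below $r$, any one missing entry can be changed freely. So uniqueness is of interest only for matrices of rank exactly $r$.

We regard $E$ as a bipartite graph $G$ on $R\cup C$ and write $N(x)$ for the neighbourhood of a vertex. Adding and deleting an element are written $S+x$ and $S-x$. A \emph{biclique} is a product $I\times J\subseteq E$, and its rank is that of the observed submatrix $z[I,J]$.

The graph $G$ is \emph{chordal bipartite} if every cycle of length at least six has a chord. This property is preserved by deleting and by duplicating vertices. It holds for forests, and also whenever each column is observed on an interval of rows. Thus it holds for staircases, block triangular patterns and block band patterns of any width.

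\subsection{Unique recovery and earlier work}

For generic matrices, uniqueness has been studied through rigidity theory \cite{SC,JJT} and algebraic combinatorics \cite{KTT,NT}. The paper \cite{KTT} also treats single entries, and Cosse \cite{Cosse} constructs families of generically completable patterns. Bernstein, Blekherman and Sinn \cite{BBS} determine the generic completion rank of chordal bipartite patterns. These results do not decide uniqueness for a given, possibly degenerate, matrix. For such a matrix, sufficient conditions are given in \cite{SXZ}, together with an example having two different locally unique solutions.

The closest work concerns arbitrary data on special patterns. Kaashoek and Woerdeman \cite{KW} treat uniqueness for triangular patterns, whose minimal rank completions are described in \cite{W89}. Bostian and Woerdeman \cite{BW} treat uniqueness for block tridiagonal patterns. Band patterns with invertible maximal and submaximal blocks are studied in \cite{GKW}. Our starting point is Wang's theorem \cite[Theorem 2.8]{Wang} that a staircase has a unique completion exactly when all its corner blocks have rank $r$. Wang also raises the question of which individual entries are determined.

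We prove the following for all chordal bipartite patterns and all data.
\begin{itemize}
\item Theorem~\ref{thm:main} characterizes uniqueness by bicliques and by separators, over every field except $\F_2$. The staircase theorem is a special case.
\item Theorem~\ref{thm:connect} generates all of $\X_r$ from any one member, over every field.
\item Theorems~\ref{thm:column} and~\ref{thm:entries} describe the possible values of each column and, over an infinite field, find the determined entries in polynomial time.
\end{itemize}
Section~\ref{sec:sharp} shows that every longer chordless cycle gives a block counterexample to each of the two uniqueness criteria.

\section{Matrix completion by biclique intersection}

We begin with a classical property of totally balanced matrices, which are the biadjacency matrices of chordal bipartite graphs. It is the only outside result that our proofs use.

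\begin{lemma}[\cite{AF,HKS}]\label{lem:nest}
A chordal bipartite graph with $R\neq\emptyset$ has a row $i$ such that the sets $N(j)$, $j\in N(i)$, are totally ordered by inclusion.
\end{lemma}

A \emph{realization} consists of row vectors $u_i\in\F^{1\times r}$, $i\in R$, and column vectors $v_j\in\F^{r\times1}$, $j\in C$, with $u_iv_j=z_{ij}$ on $E$. We collect them in matrices $U$ and $V$, with submatrices $U_I$ and $V_J$. The products $UV$ are exactly the members of $\X_r$.

In this section we fix $Z\in\X_r$ of rank $r$ and a realization with $Z=UV$. A set of rows, or of columns, \emph{spans} if its vectors span a space of dimension $r$. Thus $A\subseteq R$ spans exactly when $\rank Z[A,C]=r$, and $B\subseteq C$ spans exactly when $\rank Z[R,B]=r$.

\subsection{Linked bicliques}

Call a biclique $I\times J$ \emph{full} if it has rank $r$, or equivalently if both $I$ and $J$ span. Two full bicliques are \emph{linked} if they are the ends of a sequence of bicliques in which consecutive terms have a full intersection. The next lemma is the familiar merging argument; compare \cite[Corollary 2.3]{Wang}.

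\begin{lemma}\label{lem:glue}
For any pattern, if the full bicliques cover $R\cup C$ and are pairwise linked, then $\X_r=\{Z\}$.
\end{lemma}
\begin{proof}
Let $(U',V')$ be a realization and let $\alpha=I\times J$ be full. Since $U'_IV'_J=U_IV_J$ has rank $r$, there is a unique invertible $g_\alpha$ with $U'_I=U_Ig_\alpha$, and then $V'_J=g_\alpha^{-1}V_J$. If $\alpha\cap\beta$ is full, its rows span, so $g_\alpha=g_\beta$. Hence one matrix $g$ serves for all full bicliques. By the covering assumption $U'=Ug$ and $V'=g^{-1}V$, so $U'V'=Z$.
\end{proof}

\subsection{Separators and elementary moves}

A \emph{separation} is a partition of the vertices into sets $P,A,B,Q$ such that $A\subseteq R$, $B\subseteq C$, the sides $P$ and $Q$ are nonempty, and no edge joins $P$ to $Q$. We call $(A,B)$ a \emph{separator}. Either or both of $A$ and $B$ may be empty.

We use two kinds of \emph{move}, defined for any realization, whatever the rank of its product. A \emph{slide} changes a single vector $u_i$ or $v_j$ while preserving the observed entries. For a \emph{twist}, take a separation, a column vector $y$ and a row vector $w$ with
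\[
U_Ay=0,\qquad wV_B=0,\qquad 1+wy\ne0.
\]
Put $g=I_r+yw$, so that $g^{-1}=I_r-yw/(1+wy)$. Replace $u_i$ by $u_ig$ for the rows in $Q$, and $v_j$ by $g^{-1}v_j$ for the columns in $Q$. Since $U_Ag=U_A$ and $g^{-1}V_B=V_B$, the result is a realization. The inverse of a move is again a move. Twists are a bilinear analogue of the partial reflections of rigidity theory \cite{Hen}.

\begin{lemma}\label{lem:curve}
Suppose that a move takes $X\in\X_r$ to $X'$ with $X'_{ij}\ne X_{ij}$. Then the $(i,j)$ entry takes on $\X_r$ every value in $\F$, with at most one exception. Over $\R$ or $\mathbb C$, the point $X$ is not isolated in $\X_r$.
\end{lemma}
\begin{proof}
For a slide, the whole line through $X$ and $X'$ lies in $\X_r$. For a twist, replace $w$ by $tw$, where $1+t\,wy\neq0$. An entry can change only if its row and column are on opposite sides. The change is
\[
t\,(u_iy)(wv_j)\quad(i\in Q,\ j\in P),\qquad
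-\frac{t\,(u_iy)(wv_j)}{1+t\,wy}\quad(i\in P,\ j\in Q).
\]
For the given entry $(u_iy)(wv_j)\neq0$. So the change omits at most one value, and it is nonzero for $t\ne0$. Over $\R$ or $\mathbb C$ the resulting matrices tend to $X$ as $t\to0$.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $|\F|\ge3$. For any pattern, if there is a separator $(A,B)$ such that neither $A$ nor $B$ spans, then some move changes $Z$.
\end{lemma}
\begin{proof}
Suppose that $N(j)$ does not span for some column $j$. Add to $v_j$ a nonzero vector annihilated by $U_{N(j)}$. This slide changes $Z$ because $U$ has rank $r$. The same argument applies to rows, so we may assume that every neighbourhood spans.

Every vertex now has a neighbour outside $A\cup B$. Hence each of the sides $P,Q$ contains both a row and a column. Choose nonzero $y,w$ with $U_Ay=0$ and $wV_B=0$. As $|\F|\ge3$, we can multiply $w$ by a nonzero scalar so that $1+wy\ne0$. A column in $Q$ has a neighbour $i$ with $u_iy\ne0$, and necessarily $i\in Q$. Likewise a row in $P$ has a neighbour $j\in P$ with $wv_j\ne0$. The twist changes the $(i,j)$ entry.
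\end{proof}

\subsection{From staircases to chordal bipartite patterns}

For chordal bipartite patterns, the sufficient condition of Lemma~\ref{lem:glue} and the necessary condition of Lemma~\ref{lem:nec} coincide.

\begin{theorem}\label{thm:main}
Let $|\F|\ge3$, let $G$ be chordal bipartite, and let $Z\in\X_r$ have rank $r$. The following are equivalent.
\begin{itemize}
\item[(a)] $\X_r=\{Z\}$.
\item[(b)] Every separator $(A,B)$ satisfies $\rank Z[A,C]=r$ or $\rank Z[R,B]=r$.
\item[(c)] The bicliques of rank $r$ cover all rows and columns and are pairwise linked.
\end{itemize}
If $\F$ is infinite, these conditions hold exactly when $\X_r$ is finite. If $\F$ is $\R$ or $\mathbb C$, they hold exactly when $Z$ is isolated in $\X_r$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:glue} gives (c)$\Rightarrow$(a). If (b) fails, Lemmas~\ref{lem:nec} and~\ref{lem:curve} show that (a) fails, and so do the last two conditions over the stated fields. It remains to prove (b)$\Rightarrow$(c). We use induction on $m+n$.

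The case $E=R\times C$ is clear, so assume that an entry is missing. Every neighbourhood spans. Indeed, $N(x)$ either separates $x$ from the remaining vertices, or is all of $R$ or all of $C$. By Lemma~\ref{lem:nest}, choose a row $i$ with
\[
N(i)=\{j_1,\dots,j_d\},\qquad N(j_1)\supseteq\dots\supseteq N(j_d).
\]
Then $d\ge r$, and $\alpha=N(j_d)\times N(i)$ is a full biclique. We shall find a vertex $x$ of $\alpha$ with two properties:
\begin{itemize}
\item[(i)] every full biclique containing $x$ lies in a biclique $\beta$ such that $\beta-x$ is full;
\item[(ii)] for every separator $(A,B)$ of $G-x$, one of $A$ and $B$ spans.
\end{itemize}
This suffices. By (i) applied to $\alpha$, deleting $x$ from $Z$ leaves a matrix of rank $r$. By (ii) and induction, the full bicliques of $G-x$ cover its vertices and are pairwise linked. The vertex $x$ is covered by $\alpha$. By (i), each full biclique containing $x$ is linked through $\beta$ to a full biclique of $G-x$.

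\emph{Case 1: $d>r$.} Some $v_{j_q}$ is a linear combination of the vectors indexed by $D=\{j_1,\dots,j_{q-1}\}$. Take $x=j_q$. A biclique $I\times J$ containing $x$ lies in the biclique $I\times(J\cup D)$, whose rank does not drop when $x$ is deleted. This proves (i).

Now take a separation $P,A,B,Q$ of $G-x$. If $D\subseteq B$, then $(A,B+x)$ is a separator of $G$, and $B+x$ has the same span as $B$. Otherwise put $x$ on the side of some $j\in D\setminus B$. Since $N(x)\subseteq N(j)$, this makes $(A,B)$ a separator of $G$. In both situations (b) gives (ii).

\emph{Case 2: $d=r$.} Take $x=i$. The pair $(N(j_d)-i,\ N(i)-j_d)$ separates $\{i,j_d\}$ from the vertices outside $\alpha$. Such vertices exist because an entry is missing. The column part of this separator has only $r-1$ elements, so (b) shows that $N(j_d)-i$ spans. Hence $\alpha-i$ is full. A full biclique containing $i$ must use all $r$ columns of $N(i)$, so it lies in $\alpha$. This proves (i).

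Now take a separation $P,A,B,Q$ of $G-i$. If $N(i)$ misses one side, put $i$ on the other side and apply (b). Otherwise $N(i)$ has a column on each side. Each row of $N(j_d)-i$ is adjacent to both of these columns and therefore lies in $A$. So $A$ spans, which proves (ii).
\end{proof}

Condition (c) involves only observed entries. The field $\F_2$ has to be excluded: over it, the $2\times2$ all-ones matrix is the only rank one completion of its diagonal, although (b) and (c) fail.

\begin{cor}\label{cor:tree}
Let $|\F|\ge3$, and partition a matrix $Z$ of rank $r$ into nonempty row blocks and column blocks. Suppose that the observed blocks are the edges of a tree on these row and column blocks. Call an edge \emph{inner} if neither end is a leaf. Then $\X_r=\{Z\}$ if and only if the block on every inner edge has rank $r$.
\end{cor}
\begin{proof}
If there is no inner edge, the tree is a star and all entries are observed. Otherwise every non-leaf lies on an inner edge, so the condition says that all non-leaf blocks span. Each non-leaf block is a separator. Conversely, deleting vertices while keeping at least one in every non-leaf block leaves a connected graph, so every separator contains a non-leaf block. The condition is therefore (b).
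\end{proof}

The staircases of \cite{Wang} are the case in which the inner edges form a path, and their blocks are the corners. Theorem~\ref{thm:main} also explains the following example from \cite{Wang}, with $r=2$:
\[
\begin{bmatrix}?&6&5&3\\1&2&3&2\\3&4&2&?\end{bmatrix}.
\]
The completion is unique, although the two $2\times3$ bicliques meet in rank one. They are linked through the biclique formed by the two middle columns, which meets each of them in rank two.

\section{Graph structure and the set of all completions}

We now allow $\X_r$ to have many members, of any rank up to $r$. The field is arbitrary unless stated otherwise.

\subsection{Chordal bipartite graphs and vines}

A \emph{vine for $G$} is a family $\VV$ of subsets of $R$ that contains $\emptyset$, $R$ and every $N(j)$, $j\in C$, and has the following property. For each $S\in\VV$ with $|S|\ge2$ there are distinct \emph{tips} $a,b\in S$ and a partition
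\[
R=P_S\sqcup S^\circ\sqcup Q_S,\qquad S^\circ=S\setminus\{a,b\},\quad a\in P_S,\quad b\in Q_S,
\]
such that
\begin{itemize}
\item[(V1)] $S-a$ and $S-b$ belong to $\VV$;
\item[(V2)] every $T\in\VV$ with $T\not\supseteq S$ is disjoint from $P_S$ or from $Q_S$.
\end{itemize}
For a band pattern one can take all intervals of rows, with their endpoints as tips. By (V2), a member properly contained in $S$ lies in $S-a$ or $S-b$. So every chain in $\VV$ extends to a \emph{maximal chain} $\emptyset=D_0\subset\dots\subset D_m=R$ with $|D_l|=l$.

The next lemma is a form of the known structure of maximal totally balanced hypergraphs \cite{Anstee,Lehel}. The name comes from the regular vines of Bedford and Cooke \cite{BC}; see \cite{TTT} for the correspondence. We prove the version that we need.

\begin{lemma}\label{lem:vine}
A chordal bipartite graph has a vine that is closed under intersection and has $\binom{m+1}{2}$ nonempty members. It can be found in polynomial time.
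\end{lemma}
\begin{proof}
For $m=0$ take $\{\emptyset\}$. Otherwise let $x$ be a row given by Lemma~\ref{lem:nest}, and let $\VV'$ be the vine for $G-x$ given by induction. The sets $N(j)-x$, $j\in N(x)$, form a chain in $\VV'$. Extend it to a maximal chain $D_0\subset\dots\subset D_{m-1}$ and put
\[
\VV=\VV'\cup\{D_l+x:0\le l\le m-1\}.
\]
This family has the stated size, is closed under intersection, and contains the required sets.

For $S=D_l+x$ with $l\ge1$, let $a$ be the element of $D_l\setminus D_{l-1}$, let $b=x$, and put $Q_S=\{x\}$. Then (V1) holds. A member that contains $x$ but does not contain $S$ lies in $D_{l-1}+x$, so it misses $P_S$. Thus (V2) holds.

For $S\in\VV'$ with $|S|\ge2$, keep the tips. The largest $D_l$ not containing $S$ misses one of $P_S,Q_S$. Add $x$ to the other one. Then (V2) holds for the new members as well as the old ones. Each stage of the construction takes polynomial time.
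\end{proof}

For $S\subseteq R$ let $J(S)=\{j\in C:S\subseteq N(j)\}$. The row set of a maximal biclique is an intersection of sets $N(j)$, so every maximal biclique is $S\times J(S)$ for some $S$ in this vine. It is enough to check Theorem~\ref{thm:main}(c) on maximal bicliques, and hence $O(m^4)$ rank computations decide uniqueness.

\subsection{Passing from one completion to another}

Fix a vine $\VV$. For $S\in\VV$ and a given realization, put
\[
K_S=\{k\in\F^{1\times S}:kU_S=0\},\qquad L_S=\{k\in\F^{1\times S}:k\,z[S,J(S)]=0\}.
\]
We extend these vectors by zero outside $S$. The space $L_S$ depends only on the data, and $K_S\subseteq L_S$. The following lemma turns a relation among the observed rows into a relation among the vectors $u_i$.

\begin{lemma}\label{lem:key}
Let $S\in\VV$ have tips $a,b$, and suppose that neither $u_a$ nor $u_b$ lies in $W=\spn\{u_i:i\in S^\circ\}$. Let $k\in L_S$ satisfy $k_ak_b\ne0$. Then there is a twist after which $k\in K_S$, and which preserves $K_T$ for every $T\in\VV$ with $T\not\supseteq S$.
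\end{lemma}
\begin{proof}
Put $A=S^\circ$ and $B=J(S)$. Let $Q$ consist of $Q_S$ and the columns outside $B$ that have a neighbour in $Q_S$. Let $P$ consist of all remaining vertices. By (V2), no column outside $B$ has neighbours in both $P_S$ and $Q_S$, so this is a separation.

Scale $k$ so that $k_b=1$, and put $w=-kU_S$. Then $wV_B=0$ because $k\in L_S$. Also $u_b+w\equiv-k_au_a\pmod W$, so neither $u_b$ nor $u_b+w$ lies in $W$. A vector space is never the union of two proper subspaces. Hence there is a $y$ annihilated by $W$ with $u_by\ne0$ and $(u_b+w)y\neq0$. Scale it so that $u_by=1$. Then $1+wy\ne0$.

The twist defined by $y$ and $w$ replaces $u_b$ by $u_b+w$ and leaves the other rows of $U_S$ unchanged. Afterwards $kU_S=0$. If $T\not\supseteq S$, then (V2) shows that $U_T$ is either unchanged or replaced by $U_Tg$. So $K_T$ is preserved.
\end{proof}

We apply this lemma to the members of the vine in order of size, in the spirit of the vine approach to completing correlation matrices \cite{KC}. Call two members of $\X_r$ \emph{adjacent} if they have realizations that differ by one move.

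\begin{theorem}\label{thm:connect}
If $G$ is chordal bipartite, any two members of $\X_r$ are joined by a path of at most $\binom{m+1}{2}+n$ adjacencies. Consequently, each entry is either constant on $\X_r$ or takes every value in $\F$ with at most one exception.
\end{theorem}
\begin{proof}
Take a vine from Lemma~\ref{lem:vine} and realizations $(U,V)$, $(U',V')$ of the two members, with spaces $K_S$, $K'_S$. Process the nonempty $S\in\VV$ in order of nondecreasing size. For each $S$ we make $K_S=K'_S$ by at most one move on one of the two realizations. The move will preserve the spaces of all $T\not\supseteq S$, and so those of all earlier members.

Suppose that $K_S\neq K'_S$. By symmetry we may take $k\in K'_S\setminus K_S$. If $S=\{a\}$, then $u'_a=0$, so all observed entries of row $a$ vanish. Slide $u_a$ to zero.

Otherwise let $a,b$ be the tips of $S$. The space $M=K_{S-a}+K_{S-b}$ is the same for both realizations and lies in $K_S$. Thus $k\notin M$, and in particular $k_ak_b\ne0$. If $u_a$ were in the span of the rows of $U_{S^\circ}$, there would be an $\ell\in K_{S-b}=K'_{S-b}$ with $\ell_a=1$. Then $k-k_a\ell\in K'_{S-a}$, giving $k\in M$, a contradiction. The same applies to $u_b$. Since $k\in L_S$, Lemma~\ref{lem:key} gives a twist of $(U,V)$ after which $k\in K_S$. Now $K_S$ and $K'_S$ both equal $K_{S-a}\oplus\F k$.

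At the end $K_R=K'_R$, so $U'=Ug$ for an invertible $g$. The realization $(U,gV')$ has product $U'V'$, and it is reached from $(U,V)$ by at most $n$ column slides. Since moves are reversible, this gives the path. A nonconstant entry must be changed by some move, so the last assertion follows from Lemma~\ref{lem:curve}.
\end{proof}

\subsection{Recovery of single entries}

A \emph{step} is a pair $T\subset S$ of members of $\VV$ with $|S\setminus T|=1$. Its \emph{weight} is
\[
\varepsilon(T,S)=\rank z[S,J(S)]-\rank z[T,J(S)]\in\{0,1\}.
\]
The weight of a maximal chain is the sum of the weights of its steps.

As a tool we need a rank formula of the kind that Woerdeman proved for triangular and banded patterns \cite{W87,W93}, and that Cohen, Johnson, Rodman and Woerdeman proposed for chordal bipartite patterns \cite{CJRW}. We derive it from Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:chain}
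For a pattern with a vine $\VV$, the least rank $\mu$ of a completion is the largest weight of a maximal chain in $\VV$.
\end{lemma}
\begin{proof}
The case $\mu=0$ is clear. Otherwise consider realizations with target rank $\mu$, and put $\rho(S)=\rank U_S$, so that $\rho(R)=\mu$. Since $K_S\subseteq L_S$, every step satisfies
\begin{equation}\label{eq:step}
\rho(S)-\rho(T)\ge\varepsilon(T,S).
\end{equation}
Hence every maximal chain has weight at most $\mu$.

List $\VV$ in order of nondecreasing size, and choose the realization so that the list of values $\rho(S)$ is lexicographically least. We claim that each nonempty $S$ has a step $(T,S)$ with equality in \eqref{eq:step}. Descending from $R$ along such steps then gives a chain of weight $\mu$.

Suppose that the claim fails for $S$. Then each step $(T,S)$ has weight $0$ and $\rho(S)=\rho(T)+1$. If $S=\{a\}$, the observed entries of row $a$ vanish, and we slide $u_a$ to zero. Otherwise let $a,b$ be the tips. Neither $u_a$ nor $u_b$ is in the span of the rows of $U_{S^\circ}$. Since both weights vanish, $L_S$ contains a vector with $k_a\ne0$ and a vector with $k_b\neq0$, and hence a vector with $k_ak_b\neq0$. We apply Lemma~\ref{lem:key} to it. In either case $\rho(S)$ drops while all earlier values are unchanged, a contradiction.
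\end{proof}

Since $\X_r\ne\emptyset$, no chain has weight above $r$. Call a step \emph{critical} if it lies on a maximal chain of weight $r$. Below, a matrix with no columns has range $\{0\}$, and a condition on an empty set of rows always holds.

\begin{theorem}\label{thm:column}
Let $G$ be chordal bipartite, with vine $\VV$. A vector $x\in\F^R$ is column $j$ of some member of $\X_r$ if and only if $x_i=z_{ij}$ for all $i\in N(j)$ and, for every critical step $(T,S)$,
\begin{equation}\label{eq:rule}
x_T\in\Range z[T,J(S)]\quad\Longrightarrow\quad x_S\in\Range z[S,J(S)].
\end{equation}
\end{theorem}
\begin{proof}
Assume that $x$ agrees with the observed part of column $j$, and append $x$ to the data as a new, fully observed column. Then $x$ occurs as column $j$ in $\X_r$ exactly when the enlarged data have a completion of rank at most $r$. In one direction we duplicate column $j$, and in the other we replace it by the new column.

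Since $R\in\VV$, the family $\VV$ is also a vine for the enlarged pattern. For $I\times J\subseteq E$, put $\delta(I,J)=0$ if $x_I\in\Range z[I,J]$, and $\delta(I,J)=1$ otherwise. With $J(\cdot)$ still referring to the original pattern, appending $x$ increases the weight of $(T,S)$ by
\[
\gamma(T,S)=\delta(S,J(S))-\delta(T,J(S)).
\]
This is $1$ if \eqref{eq:rule} fails and $0$ if it holds. Because $J(S)\subseteq J(T)$,
\[
\gamma(T,S)\le\delta(S,J(S))-\delta(T,J(T)).
\]
The right side telescopes, so the weight of any maximal chain increases by at most one. Thus a chain acquires weight above $r$ exactly when it had weight $r$ and \eqref{eq:rule} fails at one of its steps. Lemma~\ref{lem:chain}, applied to the enlarged data, finishes the proof.
\end{proof}

The implications \eqref{eq:rule} can be applied one after another. For a column $j$, start with the affine space
\[
H=\{x\in\F^R:x_i=z_{ij}\text{ for }i\in N(j)\}.
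\]
Look for a critical step whose premise in \eqref{eq:rule} holds on all of $H$, but whose conclusion does not. Replace $H$ by the subset on which the conclusion holds, and repeat. Let $H_j$ be the space obtained when no such step remains.

\begin{theorem}\label{thm:entries}
Let $\F$ be infinite and let $G$ be chordal bipartite. Then $H_j$ is the affine hull of the set of $j$th columns of members of $\X_r$. In particular, the $(i,j)$ entry is uniquely determined if and only if $x_i$ is constant on $H_j$. All such entries, and their values, can be computed from $z$ and $r$ deterministically with polynomially many field operations.
\end{theorem}
\begin{proof}
Let $Y\neq\emptyset$ be the set of these columns. By Theorem~\ref{thm:column}, each replacement preserves the inclusion $Y\subseteq H$. At termination, every critical step either has its conclusion true on all of $H_j$, or has its premise true only on a proper, possibly empty, affine subspace of $H_j$. By Theorem~\ref{thm:column} again, $H_j$ is the union of $Y$ and these finitely many subspaces. Over an infinite field an affine space is not a finite union of proper affine subspaces. Hence the affine hull of $Y$ is $H_j$.

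The vine of Lemma~\ref{lem:vine} has $O(m^2)$ steps. Their weights are found by Gaussian elimination, and the critical ones by longest path computations in the acyclic graph of steps. Each replacement lowers $\dim H$, so there are at most $m$ replacements for each column. Each test is a containment of affine spaces, which is again decided by elimination.
\end{proof}

An entry can be determined even if there is no full biclique to merge. Take $r=3$ and
\[
\begin{bmatrix}1&1&0&?\\1&?&0&?\\0&0&0&1\\?&?&1&?\end{bmatrix}.
\]
The chain $\emptyset\subset\{3\}\subset\{1,3\}\subset\{1,2,3\}\subset R$ has weights $1,1,0,1$. Its third step, applied to the second column, forces $X_{22}=1$. Indeed the determinant is $\pm(X_{22}-1)$, and the other five missing entries are free.

\section{The criteria fail on longer cycles}\label{sec:sharp}

We now show that chordality cannot be dropped from Theorem~\ref{thm:main}. A \emph{block $2p$-cycle} is a pattern with nonempty row blocks $R_1,\dots,R_p$ and column blocks $C_1,\dots,C_p$, in which $R_t$ is observed exactly on $C_t\cup C_{t+1}$. Indices are taken modulo $p$.

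\begin{proposition}\label{prop:sharp}
Let $\F=\R$ and $p\ge3$. There is a matrix of rank $2$ on a block $2p$-cycle that satisfies (b) but not (a). There is a matrix of rank $3$ on a block $2p$-cycle that satisfies (a) but not (c).
\end{proposition}
\begin{proof}
For the first example, let $U_{R_t}=I_2$, and let $C_t$ be a single column with vector $v_t=(1,t)^T$, $1\le t\le p$. Suppose that neither $A\subseteq R$ nor $B\subseteq C$ spans. Then $A$ contains no whole block $R_t$, and $|B|\le1$. Deleting $A\cup B$ leaves a connected graph, so (b) holds.

Now put $v'_1=2v_1$ and $v'_t=v_t$ for $t\ne1$, and set
\[
U'_{R_t}=[\,v_t\ \ v_{t+1}\,]\,[\,v'_t\ \ v'_{t+1}\,]^{-1}.
\]
This is a realization. Since $U'_{R_2}=I_2$, it doubles the nonzero block $Z[R_2,C_1]$. So (a) fails.

For the second example, let $U_{R_t}=I_3$. For $t\le3$, let the vectors of $C_t$ be the two standard basis vectors other than $e_t$. For $t>3$, let them be $e_1,e_2,e_3$. Give a column with vector $e_l$ the label $l$. Each $C_t\cup C_{t+1}$ contains all three labels. So in any realization $U'_{R_t}$ is invertible, and columns of $C_t\cup C_{t+1}$ with the same label have the same vector. Each label is absent from only one block of the cycle, so all columns with that label have the same vector. Every row is observed in a column of each label. Hence (a) holds.

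A biclique meeting both $R_1$ and another row block has all its columns in $C_1$ or all in $C_2$, so it is not full. Thus every full biclique meeting $R_1$ has all its rows in $R_1$, and so does every full biclique linked to it. Therefore (c) fails.
\end{proof}

\begin{cor}
Consider a class of patterns that is closed under deleting and duplicating rows and columns. The equivalence of (a) and (b) holds for all real matrices of positive rank on these patterns if and only if every pattern in the class is chordal bipartite. The same is true for the equivalence of (a) and (c).
\end{cor}
\begin{proof}
One direction is Theorem~\ref{thm:main}. If some pattern in the class has a chordless cycle of length $2p\ge6$, then the class contains every block $2p$-cycle, and Proposition~\ref{prop:sharp} applies.
\end{proof}

\section{Conclusion}

The corner test for staircases extends to all chordal bipartite patterns: the completion is unique exactly when the observed submatrices of rank $r$ cover the rows and columns and are linked. No larger class of patterns closed under deletion and duplication admits this test. On the same patterns, slides and twists connect all completions, and over an infinite field the determined entries can be found by linear algebra in polynomial time.

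\end{document}
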